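# The Bayesian logistic posterior can be sampled exactly in nearly linear time per draw when the linear predictors are moderate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Choi and Hobert (2013) found a minorization condition for the Polya-Gamma Gibbs sampler that holds on the whole state space. In principle it yields exact posterior draws, but its constant is at most $2^{-n}$. We modify the sampler and use it to build an algorithm whose output has exactly the posterior distribution, for every $n\times p$ design $X$, every response and every proper $\mathrm N_p(b,B)$ prior. Let $M\ge1$ bound the 95% posterior quantile of the largest absolute linear predictor, and let $D=1+n+p+\|Xb\|^2+\operatorname{tr}(XBX^\top)$. After a single $O(np^2+p^3)$ set-up, a draw takes $O(e^{4M}(M+\log D)^9)$ passes over the input on average. The algorithm does not need to know $M$. Costs are counted in real arithmetic with exact one-dimensional distribution and quantile functions.

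**AMS subject classifications:** Primary 65C05; secondary 60J05, 62F15.

**Keywords and phrases:** Polya-Gamma distribution, data augmentation, minorization condition, coupling from the past, perfect sampling.

**Contents**

1. Introduction
2. A Brownian extension of Polson, Scott and Windle's algorithm
3. Uniform ergodicity
4. Exact sampling

## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent binary responses with $\Pr(Y_i=1\mid\beta)=F(x_i^\top\beta)$, where $F(t)=e^t/(1+e^t)$. Give $\beta\in\mathbb R^p$ a $\mathrm N_p(b,B)$ prior with $B$ positive definite. Write $X$ for the matrix with rows $x_i^\top$, and put $Q=B^{-1}$, $\|v\|_Q^2=v^\top Qv$ and $\kappa_i=y_i-\frac12$. The posterior is

$$\pi(\beta)\propto \ell(\beta)\,e^{-\|\beta-b\|_Q^2/2},\qquad \ell(\beta)=\prod_{i=1}^nF(2\kappa_ix_i^\top\beta).$$

A standard way to explore $\pi$ is the Polya-Gamma data augmentation algorithm of Polson, Scott and Windle (2013), the logistic counterpart of the probit algorithm of Albert and Chib (1993). Choi and Hobert (2013) proved that its transition density dominates $\delta$ times a fixed density, whatever the current state. Their motivation was to decide how long a simulation should run.

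A condition of this kind can remove that question altogether, because it permits *exact* draws by coupling from the past (Propp and Wilson, 1996; Foss and Tweedie, 1998). The direct construction takes $1/\delta$ iterations on average (Murdoch and Green, 1998; Hobert and Robert, 2004). Unfortunately, Choi and Hobert's $\delta$ is at most $2^{-n}$.

Later quantitative work has mostly concerned approximate draws. Lee and Zhang (2024) bound the mixing time of the Polya-Gamma chain by $\|X\|^2\lambda_{\max}(B)$ times a logarithmic factor. With an intercept and a fixed prior, that bound is already of order $n$. Ascolani and Zanella (2025) give related bounds for probit regression. The Hamiltonian method of Lee, Song and Vempala (2018) has polylogarithmic dependence on dimension, but polynomial dependence on a condition number and an incoherence parameter.

The available exact methods have other limitations. Flegal and Herbei (2012) rely on drift and minorization constants. The envelope of Brown and Jones (2022) gives a rejection sampler, whose high-dimensional guarantee requires the trace of the prior covariance to stay bounded. Göbel, Liu, Manurangsi and Pappik (2024) turn rapidly mixing finite chains into perfect samplers. Their overhead is logarithmic in the number of states, and hence at least linear in the dimension of a grid.

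Our construction uses the following transition, which has parameters $T\ge0$ and $K>\frac12$.

---

**One sweep from the current state $\beta$:**

1. For each $i$ independently, take a Brownian motion $S$ with drift $x_i^\top\beta$, conditioned to leave $(-\frac12,\frac12)$ at $\kappa_i$. Let $W$ and $\sigma$ be its exit times from $(-\frac12,\frac12)$ and $(-K,K)$. Record
$$\tau_i=\min\{\sigma,\max(W,T)\},\qquad u_i=S_{\tau_i}.$$
2. Draw the new state from the normal distribution with precision $X^\top\operatorname{diag}(\tau)X+Q$ and mean $(X^\top\operatorname{diag}(\tau)X+Q)^{-1}(X^\top u+Qb)$.

---

Only the pairs $(\tau_i,u_i)$ need to be simulated. When $T=0$ this is the Polya-Gamma sampler.

Throughout, $M\ge1$ is any number satisfying the first relation below, and $D$ is defined by the second:

$$\pi\big(\|X\beta\|_\infty\le M\big)\ge0.95,\qquad D=1+n+p+\|Xb\|^2+\operatorname{tr}(XBX^\top).\tag{1.1}$$

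A *pass* means $O(np+p^2)$ operations, which is the size of the input. We work in real arithmetic. Uniform variates, elementary functions, and the distribution and quantile functions of the normal law and of the one-dimensional Brownian laws in Section 2 all have unit cost.

We prove that, after an $O(np^2+p^3)$ set-up, independent draws with law exactly $\pi$ can be generated at an expected cost of

$$O\big(e^{4M}(M+\log D)^9\big)\quad\text{passes each.}$$

Exactness requires no assumption on the data, and $M$ is not an input. The dimension, the conditioning of the design and the scale of the prior affect the number of passes only through $M$ and $\log D$. We know of no published exact sampler with such a guarantee.

We also show that $M=O(\sqrt{\log n})$ with high probability, so that $e^{4M}=n^{o(1)}$, in two settings. In the first, the design is arbitrary, the linear predictors have bounded prior means and variances, and the responses come from the Bayesian model. In the second, the covariates are Gaussian, the signal is bounded, $n/p$ exceeds a constant, and the prior is any centred normal.

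The proof combines two features of the sweep. Where $x_i^\top\beta$ is moderate, $\tau_i$ is almost always equal to $T$, so coupled chains receive identical noise. Where it is large, $\tau_i$ decays like $1/|x_i^\top\beta|$, as a Polya-Gamma variable does, so distant states take long steps. We show that a single trajectory with moderate linear predictors and typical noise then attracts *all* other trajectories geometrically. Observing one trajectory therefore certifies the behaviour of the whole state space.

Section 2 justifies the sweep and writes it as a random map. Section 3 gives the certificate and a minorization condition with constant $3/4$. Section 4 contains the exact sampler and the two bounds on $M$.

## 2. A Brownian extension of Polson, Scott and Windle's algorithm

Under $P_c$, let $S$ be a Brownian motion started at 0, with drift $c$ and unit variance. Under $P_0$, the exit time $W$ is independent of $S_W$. It has Laplace transform $1/\cosh\sqrt{t/2}$ and density

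$$g(w)=2\sum_{j\ge0}(-1)^j\frac{j+\frac12}{\sqrt{2\pi w^3}}\,e^{-(j+1/2)^2/(2w)}\tag{2.1}$$

(see Biane, Pitman and Yor, 2001). Up to an almost surely finite stopping time $\tau$, the likelihood ratio of $P_c$ to $P_0$ is $\exp(cS_\tau-c^2\tau/2)$. Taking $\tau=W$ gives the classical facts that $P_c(S_W=\frac12)=F(c)$ and that $W$ is $\mathrm{PG}(1,|c|)$, independently of $S_W$.

The stopping time in the sweep is at least $W$. Hence, for $\kappa=\pm\frac12$,

$$P_c\big(S_W=\kappa,\ \tau\in dt,\ S_\tau\in du\big)=e^{cu-c^2t/2}\,P_0\big(S_W=\kappa,\ \tau\in dt,\ S_\tau\in du\big).$$

Multiply these expressions over the observations, and then by the prior. The result is a joint law with $\beta$-marginal $\pi$, and its two conditionals are the two steps of the sweep. So the sweep preserves $\pi$ for every $T$ and $K$.

We use a sequence of parameter values. At *level* $k=1,2,\dots$, put

$$h=2^{-k/4},\quad T=\lceil C_0(k+\log D)\rceil,\quad L=\frac{T^6}{h^3},\quad K=TL,\quad m=\frac{T^9}{h^4}=2^kT^9.\tag{2.2}$$

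Here $C_0$ is a large absolute constant, and $C$ will denote other absolute constants. We use without further comment that $T$ exceeds any given absolute constant, and that any given polynomial in $D$, $2^k$ and $T$ is below $e^{T/10}$. Finitely many enlargements of $C_0$ secure all such uses.

We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $\phi_T$ for the $\mathrm N(0,T)$ density. Define

$$G(v)=P_0\big(S_W=\tfrac12,\ W\le T\mid S_T=Tv\big).$$

Under $P_c$, given $S_W=\kappa$ and $W\le T$, the variable $S_T/T$ has density proportional to $e^{-T(v-c)^2/2}G(2\kappa v)$. Let $q(c,N)$ be the $\Phi(N)$-quantile of this density, and set

$$f_0(c)=Tc+\sqrt T N+\kappa-Tq(c,N).$$

Qin and Hobert (2022) used a quantile coupling of this kind to study Albert and Chib's chain.

**Lemma 2.1.** *The function $\chi=-\log G$ is convex. Except at one point, $-1\le\chi'\le0$ and $\chi''(v)\ge e^{-|v|}/6$. Also $G(v)\ge e^{-|v|-1}/3$.*

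*Proof.* The terms of (2.1) are multiples of first passage densities. By the reflection principle, the $P_0$-density of $S_T$ on $\{S_W=\frac12,W\le T\}$ is

$$\frac12\int_0^Tg(w)\,\phi_{T-w}(u-\tfrac12)\,dw=\sum_{j\ge0}(-1)^j\phi_T\big(|u-\tfrac12|+j+\tfrac12\big).\tag{2.3}$$

Put $v_0=1/(2T)$ and $\theta(v)=\sum_{j\ge0}(-1)^je^{-jv-j^2/(2T)}$. Dividing (2.3) by $\phi_T(u)$ gives

$$G(v)=\theta(v)\quad(v\ge v_0),\qquad G(v)=e^{v-v_0}\,\theta(2v_0-v)\quad(v\le v_0).$$

For $v>0$, termwise integration shows that $\theta(v)=\mathrm E\,F(z)$, where $z=v+\mathrm iN'/\sqrt T$ and $N'$ is standard normal. The same identity holds for derivatives.

Let $v\ge v_0$. For $0\le j\le3$, the $j$th derivative of $F-1$ at $z$ is bounded by $Ce^{-v}/\min(1,|1+e^{-z}|)^{j+1}$. We have $|1+e^{-z}|\ge1$ when $|\operatorname{Im}z|\le1$, and $|1+e^{-z}|\ge1/(4T)$ always. Using the mean value inequality on $\{|N'|\le\sqrt T\}$, we obtain

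$$|\theta^{(j)}(v)-F^{(j)}(v)|\le Ce^{-v}\big(T^{-1/2}+T^3e^{-T/2}\big),\qquad j=0,1,2.$$

Since $F(v)\ge\frac12$ and $(-\log F)''=F'\ge e^{-v}/4$, it follows that $\theta\ge\frac13$ and $(-\log\theta)''\ge e^{-v}/5$ on $[v_0,\infty)$. This proves the bound on $\chi''$ on both sides of $v_0$.

The left side of (2.3) is largest at $u=\frac12$, so the jump of $\chi'$ at $v_0$ is nonnegative. Thus $\chi$ is convex. Its slopes at $-\infty$ and $+\infty$ are $-1$ and $0$. The last claim follows because $\chi$ is 1-Lipschitz and $G(v_0)\ge\frac13$. □

**Lemma 2.2.** *If $|N|\le\sqrt T$, then $|f_0(c)|\le\frac12$ and $e^{-|c|}/250\le f_0'(c)\le T$ for all $c$. In particular, with $\gamma=1/500$, whenever $|\bar c|\le\log(1/h)$,*

$$|f_0(c)-f_0(\bar c)|\ge\gamma h\min(|c-\bar c|,1),\qquad|f_0(\bar c)|\le\tfrac12-\gamma h.\tag{2.4}$$

*Proof.* By symmetry take $\kappa=\frac12$. Let $v$ have density $\nu\propto e^{-T(v-c)^2/2-\chi(v)}$. By Lemma 2.1, its law lies between $\mathrm N(c,1/T)$ and $\mathrm N(c+1/T,1/T)$ in the likelihood ratio order. So $0\le q-c-N/\sqrt T\le1/T$ for every $N$, which gives $|f_0|\le\frac12$.

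The same comparison gives $\mathrm E(|v-c|-3)_+\le e^{-2T}$. For $|N|\le\sqrt T$ we have $|q-c|\le1+1/T$, and since $\chi$ is 1-Lipschitz, $\nu(q)\ge e^{-T}$.

Let $I=1\{v>q\}$. Implicit differentiation, and integration of $-\nu'$ over $(q,\infty)$, give respectively

$$\partial_cq=\frac{T\operatorname{Cov}(I,v)}{\nu(q)}\ge0,\qquad \nu(q)=T\operatorname{Cov}(I,v)+\operatorname{Cov}(I,\chi'(v)).$$

Hence $f_0'=T(1-\partial_cq)\le T$.

Put $a=e^{-|c|-3}/6$, and let $\hat v$ be the projection of $v$ onto $[c-3,c+3]$. The function $\chi'(v)-a\hat v$ is nondecreasing, so its covariance with $I$ is nonnegative. Therefore

$$\operatorname{Cov}(I,\chi'(v))\ge a\operatorname{Cov}(I,\hat v)\ge a\big(\operatorname{Cov}(I,v)-e^{-2T}\big).$$

Multiplication by $T/\nu(q)$ yields $f_0'\ge a(1-f_0'/T-Te^{-T})$. Thus $f_0'\ge a/2\ge e^{-|c|}/250$. Integrating this bound from $\bar c$, and using $|f_0|\le\frac12$, gives (2.4). □

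Let $\psi$ be the Huber function

$$\psi(d)=\begin{cases}Td^2/2,&|d|\le L,\\ K(|d|-L/2),&|d|>L.\end{cases}$$

The random *inputs* for one observation are independent variables $N,\xi\sim\mathrm N(0,1)$ and $U_1,U_2,U_3\sim\mathrm U(0,1)$. Call them *good* if

$$|N|,|\xi|\le\sqrt T,\qquad 2e^{-T}<U_1<1-2e^{-T},\qquad U_2>e^{-T}.$$

They fail to be good with probability at most $3e^{-T/2}$.

**Lemma 2.3.** *The pair $(\tau,u)$ in step 1 can be generated as a function of the drift $c$, of $\kappa$, and of $(N,U_1,U_2,U_3)$, with the following property. Define $f$ by*

$$u=\tau c+\sqrt\tau N+\kappa-f.$$

*If the inputs are good, then, simultaneously for all $c$:*

*(i) if $|c|\le L/2$, then $\tau=T$ and $f=f_0(c)$;*

*(ii) if $|c|>L/2$, then $\tau\le T$, $\;|f-\frac12\operatorname{sgn}c|\le h/T$ and $|\tau c-\psi'(c)|\le2T$.*

*Proof.* We draw successively from conditional laws given $S_W=\kappa$. An event is "decided by $U$" if it is declared to occur when $U$ is at most its conditional probability. Whenever an event called exceptional occurs, we finish by using $U_3$ to draw $(\tau,u)$ from its conditional law. That law is one-dimensional, since it is carried by finitely many lines.

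*(i)* Decide the exceptional event $\{W>T\}$ by $U_1$. Its probability is at most $P_0(W>T)\le e^{-T}\mathrm E_0e^W\le2e^{-T}$. If it does not occur, set $S_T=Tq(c,N)$, and decide the exceptional event $\{\sigma\le T\}$ by $U_2$.

For good inputs $|q|\le3L/4$. The Brownian bridge crossing formula and Lemma 2.1 bound the conditional probability of $\{\sigma\le T\}$ by

$$2e^{-2K(L-|q|)}/G(2\kappa q)\le6e^{L+1-KL/2}\le e^{-T}.$$

So neither exceptional event occurs, and $(\tau,u)=(T,Tq)$.

*(ii)* Suppose $c>L/2$. For negative $c$, apply the construction to $(-c,-\kappa,-N)$ and reverse the sign of $u$.

Draw $W$ by inversion from $U_1$, with $\{W\ge T\}$ exceptional. Since $\sqrt{1-2z}\ge1-z-z^2$ for $|z|\le\frac14$, we have, for $|s|\le c/4$,

$$\mathrm E_c\,e^{s(cW-1/2)}=\frac{e^{-s/2}\cosh(c/2)}{\cosh\big(\sqrt{c^2-2cs}/2\big)}\le2e^{s^2/(2c)}.$$

Markov's inequality with $s=\pm\sqrt{2Tc}$ shows that good inputs give $|cW-\frac12|\le2\sqrt{T/L}$. In particular, $W\le2/L$.

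The process $S'_t=S_{W+t}-\kappa$ is an unconditioned Brownian motion with drift $c$. Decide by $U_2$ the exceptional event that $S$ ever reaches $-K$. Its probability is $e^{-2c(K+\kappa)}\le e^{-K}$.

Put $K'=K-\kappa$. Let $\tau'$ be the minimum of $T-W$ and the passage time of $S'$ to $K'$, and let

$$\hat N=(S'_{\tau'}-c\tau')/\sqrt{\tau'}.$$

The map $(t,a)\mapsto x=(a-ct)/\sqrt t$ is a bijection from the possible values of $(\tau',S'_{\tau'})$ onto $\mathbb R$. Up to null sets,

$$\{\hat N>x\}=\{S'_t>a\}\cup\Big\{\max_{[0,t]}S'\ge K'\Big\}.$$

By the reflection principle, this event has probability $\Phi(-x)+e^{2cK'}\Phi(-x_1)$, where $x_1=(2K'-a+ct)/\sqrt t\ge K'/\sqrt T$. Also $e^{2cK'}\phi(x_1)\le\phi(x)$, because $a\le K'$. Mills' inequality now shows that, conditionally on the exceptional event not occurring,

$$\big|\Pr(\hat N>x)-\Phi(-x)\big|\le\frac{2\phi(x)}{\sqrt T\,L}+e^{-K}.$$

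Take $\hat N$ to be the $\Phi(N)$-quantile of this conditional law. At $x=N\pm1/L$ the right side is less than $\phi(N)/(2L)$, whereas $|\Phi(x)-\Phi(N)|\ge\phi(N)/(2L)$. Hence $|\hat N-N|\le1/L$.

Finally, $\tau=W+\tau'\le T$ and $u=\kappa+c\tau'+\sqrt{\tau'}\hat N$. So $f=cW+\sqrt\tau N-\sqrt{\tau'}\hat N$, and

$$|f-\tfrac12|\le2\sqrt{T/L}+\sqrt{WT}+\sqrt T/L\le h/T.$$

It follows that $|u-\tau c|\le2T$. Either $\tau=T$ and $u\le K$, or $\tau\le T$ and $u=K$. In both cases $\tau c$ is within $2T$ of $\min(Tc,K)=\psi'(c)$. □

We carry out step 2 by drawing an independent $\zeta\sim\mathrm N_p(0,Q)$ and solving

$$\big(X^\top\operatorname{diag}(\tau)X+Q\big)\beta'=\sum_ix_i\big(u_i+\sqrt{\tau_i}\,\xi_i\big)+Qb+\zeta.\tag{2.5}$$

The solution has the required mean and covariance. One set of inputs now moves all states at once.

## 3. Uniform ergodicity

Let $H=X^\top X+Q$, and fix linear coordinates in which $\|\cdot\|_H$ is the Euclidean norm. Put $\mathcal E(\beta)=\frac14\|\beta-b\|_Q^2-\log\ell(\beta)$. At level $k$, define a random map $\Psi_k:\mathbb R^p\to\mathbb R^p$ in three stages.

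1. Propose $\tilde\beta\sim\mathrm N_p(b,2B)$, and move there from $\beta$ with probability $\min\{1,e^{\mathcal E(\beta)-\mathcal E(\tilde\beta)}\}$.
2. Perform $m$ sweeps, indexed by $t=0,\dots,m-1$.
3. In the chosen coordinates, partition space into cubes of side $p^{-1/2}$ with a uniformly random shift. Redraw the state from $\pi$ restricted to its cube.

All states use the same random numbers, and the outcome of stage 3 depends on the state only through its cube.

The use of an independence step to bound the state space is due to Murdoch (2000). Merging nearby states through a random partition follows Wilson (2000). Contracting first and merging once is the one-shot scheme of Roberts and Rosenthal (2002) and Beskos and Roberts (2005). The new ingredient is the certificate of contraction, which we now describe.

Define a *reference path* $\bar\beta_t$, $-m\le t\le m$, starting from $\bar\beta_{-m}=0$, and write $\bar c_t=X\bar\beta_t$. To obtain $\bar\beta_{t+1}$, let $\hat c_i$ be the projection of $\bar c_{ti}$ onto $[-T^2,T^2]$, and solve (2.5) with $\tau_i=T$ and $u_i=Tq(\hat c_i,N_{ti})$. For $t\ge0$ use the inputs of sweep $t$, and for $t<0$ use fresh ones. If the inputs are good and $\|\bar c_t\|_\infty\le T^2$, this update coincides with a sweep.

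Put $A=T^3/h$ and $\alpha=h^2/T^4$. Define $Z_t\in\mathbb R^n$ by

$$Z_0=0,\qquad Z_{t+1}=(1-\alpha)Z_t+\sqrt T\,(N_t+\xi_t).$$

We call $\Psi_k$ *certified* if the following conditions hold.

- **(C1)** $\mathcal E(\tilde\beta)\le e^T$.
- **(C2)** All inputs are good, and $\|Z_t\|_\infty\le2A$ for $0\le t\le m$.
- **(C3)** $\|\bar c_t\|_\infty\le T^2$ for $0\le t\le m$, and $\|\bar c_t\|_\infty\le\log(1/h)$ for at least half of the times $0\le t<m$.
- **(C4)** The $H$-distance from $\bar\beta_m$ to the boundary of its cube exceeds $e^{-T}$.

**Theorem 3.1.** *For every $X$, $y$, $b$, $B$ and every level $k$:*

*(a) The Markov kernel $\mathsf P_k$ defined by $\Psi_k$ preserves $\pi$.*

*(b) If $\Psi_k$ is certified, then it is constant on $\mathbb R^p$. Its value is the result of applying stage 3 to $\bar\beta_m$.*

*(c) If $k\ge4(M+1)/\log2$, with $M$ as in (1.1), then $\Psi_k$ is certified with probability at least $3/4$.*

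*Hence, for $k$ as in (c), there is a probability measure $\mu_k$ such that $\mathsf P_k(\beta,\cdot)\ge\frac34\mu_k(\cdot)$ for all $\beta\in\mathbb R^p$.*

**Remark 3.1.** The certificate involves one path and the random inputs. It does not require any property of the design, or any bound on the curvature of the posterior, to be verified.

The proof uses two lemmas. The first is due to Borell (1974).

**Lemma 3.1.** *If $\mu$ is a log-concave probability measure and $\mathcal K$ is a symmetric convex set with $\mu(\mathcal K)=\vartheta>0$, then $1-\mu(t\mathcal K)\le\vartheta\{(1-\vartheta)/\vartheta\}^{(1+t)/2}$ for $t\ge1$. In particular, $\pi(\|X\beta\|_\infty>tM)\le e^{-t}$ for $t\ge1$.*

The second lemma concerns a single observation. A distant chain has $\tau<T$, so it receives different noise from the reference path. Over one sweep, this difference can exceed the restoring drift. We cancel it by adding two small terms to $\psi$, in the manner of the perturbed test function method (Kushner, 1984). Let

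$$w(d)=\min(1,L/|d|),\qquad a_1(d)=d\big(1-w(d)\big),\qquad a_2(d)=d\big(1-\sqrt{w(d)}\big),$$

$$V(d;\bar c,Z)=\psi(d)-T\bar c\,a_1(d)+Z\,a_2(d).$$

Both $a_1$ and $a_2$ are 1-Lipschitz and vanish on $[-L,L]$. So if $|\bar c|\le T^2$ and $|Z|\le2A$, then $V-\psi$ is $3A$-Lipschitz in $d$. Since $\psi(d)\ge K(|d|-L)_+$, we also have

$$|V-\psi|\le3A(|d|-L)_+,\qquad \psi/2\le V\le2\psi.\tag{3.1}$$

Put $\rho=\gamma h/(12K)$.

**Lemma 3.2.** *Fix good inputs for one observation, and let $\eta=N+\xi$ and $Z'=(1-\alpha)Z+\sqrt T\eta$. Suppose that $|\bar c|,|\bar c'|\le T^2$ and $|Z|,|Z'|\le2A$. Let $c,c'\in\mathbb R$ be arbitrary. Let $(\tau,u)$ and $(T,\bar u)$ be the pairs generated from $c$ and $\bar c$, and put*

$$d=c-\bar c,\quad d'=c'-\bar c',\quad R=\tau c'-u-\sqrt\tau\xi,\quad\bar R=T\bar c'-\bar u-\sqrt T\xi.$$

*Then*

$$V(d';\bar c',Z')-d'(R-\bar R)\le(1+\rho)\,V(d;\bar c,Z).$$

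*If $|\bar c|\le\log(1/h)$, the factor $1+\rho$ may be replaced by $1-3\rho$.*

*Proof.* Write $V(\cdot)=V(\cdot\,;\bar c,Z)$ and $V_+(\cdot)=V(\cdot\,;\bar c',Z')$. Put $s=d'-d$ and $\bar f=f_0(\bar c)$. Let $\iota$ be the indicator that $|\bar c|\le\log(1/h)$. By the definition of $f$,

$$R-\bar R=\tau s+\Delta,\qquad\Delta=-(T-\tau)(\bar c'-\bar c)+(\sqrt T-\sqrt\tau)\eta+f-\bar f.$$

*Case 1: $|c|\le L/2$.* Here $\tau=T$, $|d|\le3L/4$ and $V(d)=Td^2/2$. By Lemma 2.2, the number $r=d-(f-\bar f)/T$ lies between $0$ and $d$. Since $R-\bar R=T(d'-r)$,

$$d'(R-\bar R)=\tfrac T2d'^2+\tfrac T2(d'-r)^2-\tfrac T2r^2.$$

If $|d'|>L$, then $|d'-r|\ge(|d'|-L)+L/4$, and so

$$\tfrac T2(d'-r)^2\ge\tfrac K2(|d'|-L)\ge3A(|d'|-L).$$

By (3.1), $V_+(d')\le\frac T2d'^2+3A(|d'|-L)_+$. Hence, for every $d'$,

$$V_+(d')-d'(R-\bar R)\le\tfrac T2r^2\le\tfrac T2rd=V(d)-\tfrac12d(f-\bar f).$$

By (2.4), $d(f-\bar f)\ge\iota\gamma h|d|\min(|d|,1)\ge\iota\gamma h\psi(d)/K$. Both claims follow.

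*Case 2: $|c|>L/2$.* Now $|d|\ge L/3$, and $d$ has the sign of $c$. Put $\omega=Tw(d)$. Then $\psi'(d)=\omega d$, and

$$\omega\le T,\qquad\omega|d|\ge K/3,\qquad K|d|/6\le\psi(d)\le K|d|.\tag{3.2}$$

As $\psi'$ is $T$-Lipschitz, Lemma 2.3 gives

$$|\tau-\omega||d|\le\tau|\bar c|+|\tau c-\psi'(c)|+|\psi'(c)-\psi'(d)|\le3T^3.\tag{3.3}$$

In particular, $\tau\ge3\omega/4$. Also $|\Delta|\le3T^3\le3A$. Therefore

$$d'(R-\bar R)=(d+s)(\tau s+\Delta)\ge\tfrac34\omega s^2+\omega ds-6A|s|+d\Delta.$$

By (3.3), replacing $\tau$ by $\omega$ in the first two terms of $\Delta$ changes $d\Delta$ by at most $6T^5+6T^{7/2}/\sqrt\omega\le12A^2/\omega$. So

$$d\Delta\ge\Gamma+d(f-\bar f)-12A^2/\omega,\qquad\Gamma=-Ta_1(d)(\bar c'-\bar c)+\sqrt Ta_2(d)\eta.$$

Next, concavity of $\psi(\sqrt{\cdot}\,)$ gives $\psi(d')\le\psi(d)+\omega ds+\omega s^2/2$. This is the usual bound behind reweighted least squares (Huber, 1981). Moreover, $V_+(d)-V(d)=\Gamma-\alpha Za_2(d)$. Thus

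$$V_+(d')-V(d)\le\omega ds+\tfrac12\omega s^2+3A|s|+\Gamma+2\alpha A|d|.$$

On subtracting, the terms $\omega ds$ and $\Gamma$ cancel, and we get

$$V_+(d')-d'(R-\bar R)-V(d)\le-\tfrac14\omega s^2+9A|s|+\frac{12A^2}\omega+2\alpha A|d|-d(f-\bar f).$$

The first three terms on the right sum to at most $93A^2/\omega\le279A^2|d|/K$. Our parameters satisfy $A^2/K=\alpha A=h/T$. By Lemmas 2.2 and 2.3, $d(f-\bar f)\ge|d|(\iota\gamma h-h/T)$. The right side is therefore at most

$$h|d|\,(282/T-\iota\gamma).$$

By (3.1) and (3.2), this is at most $\rho V(d)$ in all cases. When $\iota=1$ it is at most $-\gamma h|d|/2\le-3\rho V(d)$. □

*Proof of Theorem 3.1.* (a) Stage 1 is a Metropolis-Hastings step for $\pi$. Stage 2 preserves $\pi$ by Section 2. Given the shift, stage 3 is a Gibbs step.

(b) Suppose that $\Psi_k$ is certified, and start anywhere. Let $\beta_0$ be the state after stage 1, and let $\beta_1,\dots,\beta_m$ be the states in stage 2. Put $d_t=X\beta_t-\bar c_t$ and

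$$\mathcal V_t=\sum_iV(d_{ti};\bar c_{ti},Z_{ti}).$$

Whether or not the proposal was accepted, $\mathcal E(\beta_0)\le\mathcal E(\tilde\beta)$. Hence $\|\beta_0-b\|_Q^2\le4e^T$. Since $\|Xv\|^2\le D\|v\|_Q^2$ for all $v$,

$$\mathcal V_0\le T\|d_0\|^2\le T\big(2\sqrt{De^T}+\sqrt D+\sqrt n\,T^2\big)^2\le e^{2T}.$$

At sweep $t$, apply Lemma 3.2 to each observation, with $c'=x_i^\top\beta_{t+1}$ and $\bar c'=\bar c_{t+1,i}$. Equation (2.5) reads $X^\top R+Q(\beta_{t+1}-b)=\zeta$, and the same equation holds for $\bar R$ and $\bar\beta_{t+1}$. Subtract the two equations and take the inner product with $\beta_{t+1}-\bar\beta_{t+1}$. This gives

$$d_{t+1}^\top(R-\bar R)=-\|\beta_{t+1}-\bar\beta_{t+1}\|_Q^2.$$

Summing the inequalities of Lemma 3.2, we obtain

$$\mathcal V_{t+1}+\|\beta_{t+1}-\bar\beta_{t+1}\|_Q^2\le(1+\rho)\mathcal V_t.$$

By (C3), the factor improves to $1-3\rho$ for at least half of the sweeps. Since $\rho m=\gamma T^2/12$,

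$$\mathcal V_m+\|\beta_m-\bar\beta_m\|_Q^2\le e^{2T-\rho m}\le e^{-2T}.$$

By (3.1), this forces $|d_{mi}|\le L$ for all $i$, so that $\mathcal V_m=T\|d_m\|^2/2\ge\|d_m\|^2$. Therefore $\|\beta_m-\bar\beta_m\|_H\le e^{-T}$. By (C4), $\beta_m$ lies in the cube containing $\bar\beta_m$.

(c) We have $\mathrm E\,\mathcal E(\tilde\beta)\le2D$, so (C1) fails with probability at most $2De^{-T}$. Each $Z_{ti}$ is centred normal with variance at most $2T/\alpha=2A^2/T$, so (C2) fails with probability at most $7nme^{-T/2}$. The shift is independent of $\bar\beta_m$, so (C4) fails with probability at most $2p^{3/2}e^{-T}$.

To treat (C3), draw $\beta^*_{-m}\sim\pi$ independently. Run $2m$ true sweeps from it, using the inputs of the reference path, and put $c_t^*=X\beta_t^*$. This chain is stationary. The assumption on $k$ says that $M+1\le\log(1/h)$, and it implies $M\le T-1$.

By Lemma 3.1, $\|c_t^*\|_\infty\le T^2-1$ for all $t$, except with probability $(2m+1)e^{-T}$. By Markov's inequality, except with probability $0.2$, we have $\|c_t^*\|_\infty\le M$ for at least half of the times in each of the ranges $-m\le t<0$ and $0\le t<m$. All the failure probabilities listed so far sum to less than $1/4$. Suppose that none of these failures occurs.

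Both paths then use $\tau_i=T$ throughout, and

$$\bar c_{t+1}-c^*_{t+1}=TX(TX^\top X+Q)^{-1}X^\top\big(q(\hat c_i,N_{ti})-q(c^*_{ti},N_{ti})\big)_{i\le n}.\tag{3.4}$$

The matrix in (3.4) has norm at most 1. Also $|\hat c_i-c^*_{ti}|\le\min(|\bar c_{ti}-c^*_{ti}|,2T^2)$. By Lemma 2.2, $\|\bar c_t-c_t^*\|$ never increases. By (2.4), it is multiplied by at most $1-\gamma h/(2T^3)$ whenever $\|c_t^*\|_\infty\le M$. So, for $t\ge0$,

$$\|\bar c_t-c^*_t\|\le\sqrt n\,T^2\exp\{-\gamma hm/(4T^3)\}\le1,$$

and (C3) follows.

For the last assertion, take $\mu_k$ to be the law of the constant value of $\Psi_k$, given that $\Psi_k$ is certified. □

## 4. Exact sampling

Every level preserves $\pi$. We can therefore couple from the past while raising the level as we go back, which removes the need to know $M$.

---

**One exact draw:**

1. Generate the inputs of independent maps $\Psi_1,\Psi_2,\dots$ until the first certified one, $\Psi_J$.
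2. Apply $\Psi_1\circ\dots\circ\Psi_{J-1}$ to the constant value of $\Psi_J$, and return the result.

---

**Theorem 4.1.** *For every $X$, $y$, $b$ and positive definite $B$, the algorithm stops almost surely and its output has law $\pi$. In the cost model of Section 1, after a deterministic set-up of $O(np^2+p^3)$ operations, its expected cost is at most*

$$Ce^{4M}(M+\log D)^9$$

*passes. Here $C$ is an absolute constant, and $M\ge1$ and $D$ are as in (1.1).*

*Proof.* Some finite $M$ always satisfies (1.1). Put $k_*=\lceil4(M+1)/\log2\rceil$. By Theorem 3.1, $\Pr(J\ge k)\le4^{-(k-k_*)}$ for $k\ge k_*$, so $J$ is almost surely finite.

Let $\beta\sim\pi$ be independent of the maps. Then $\Psi_1\circ\dots\circ\Psi_k(\beta)$ has law $\pi$, and it equals the output on $\{J\le k\}$. Letting $k\to\infty$ proves exactness.

In the set-up, compute $D$ and the Cholesky factors of $B$, $Q$ and $H$. Writing $B=B_1B_1^\top$, reduce $B_1^\top X^\top XB_1$ to tridiagonal form by an orthogonal transformation. A system with matrix $TX^\top X+Q$ can then be solved in $O(p^2)$ operations for any $T$. So a reference update costs one pass, as does a sweep in which every $\tau_i=T$. Any other sweep costs $O(p)$ passes.

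In the coordinates of stage 3, $-\log\pi$ is convex with Hessian at most the identity. On any cube, it exceeds its tangent plane at the centre by at most $1/8$. Rejection from a product of truncated exponential densities therefore performs stage 3 in $O(1)$ expected passes.

Write $m_k$ for the value of $m$ at level $k$. Testing the certificate costs $O(m_k)$ passes. If $\Psi_k$ has to be evaluated, its argument is the output of the same algorithm run on $\Psi_{k+1},\Psi_{k+2},\dots$. That argument has law $\pi$ and is independent of $\Psi_1,\dots,\Psi_k$. The event $\{J\ge k\}$ depends only on the levels below $k$. Hence the expected number of passes is at most

$$C\sum_{k\ge1}\Pr(J\ge k)\,m_k(1+p\,\epsilon_k),$$

where $\epsilon_k$ is the probability that a level-$k$ sweep started from $\pi$ has some $\tau_i\ne T$.

If $L\ge2MT$ at level $k$, then Lemmas 2.3 and 3.1 give $\epsilon_k\le e^{-T}+3ne^{-T/2}\le1/p$. By (2.2), these levels contribute at most

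$$C2^{k_*}(k_*+\log D)^9\le Ce^{4M}(M+\log D)^9.$$

At any other level, $T^5/h^3<2M$. This implies $k\le T\le M$, $\;m_k\le4M^2$ and $p\le e^T\le e^M$. Those levels contribute at most $CM^3e^M$ in total. □

**Remark 4.1.** The constants produced by the proof are far too large for direct use, so Theorem 4.1 should be read as a complexity result. We have not analysed finite precision. The bound is also poor when $M$ is of order $\log n$ or larger, as with very imbalanced data, on which the Polya-Gamma sampler itself is slow (Johndrow, Smith, Pillai and Dunson, 2019).

We finish with two settings in which $M$ is small. The first places no restriction on the dimension or on the correlations between covariates.

**Proposition 4.1.** *Suppose that $|x_i^\top b|\le a$ and $x_i^\top Bx_i\le a^2$ for all $i$, where $a\ge1$. Let $y$ be drawn from its marginal distribution under the Bayesian model, and let $0<\varepsilon<1$. With probability at least $1-\varepsilon$, (1.1) holds with*

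$$M=a+a\sqrt{2\log(20n/\varepsilon)}.$$

*Thus, for fixed $a$ and with probability at least $1-1/n$ over $y$, an exact draw takes $(n+p)^{o(1)}$ passes on average as $n\to\infty$.*

*Proof.* The average of the posterior over $y$ is the prior. By a union bound, the prior probability that $\|X\beta\|_\infty>M$ is at most $\varepsilon/20$. Markov's inequality gives the first claim. The second follows from Theorem 4.1, since $D\le1+n+p+2a^2n$. □

**Remark 4.2.** Taking $X=I_n$ covers Gaussian process classification with a bounded, strictly positive definite kernel and a bounded mean. Random effects with known variances are covered in the same way. Unknown variance components are not.

The second setting allows an arbitrarily diffuse prior.

**Proposition 4.2.** *For each $a\ge1$ there is a constant $C(a)$ with the following property. Let the pairs $(x_i,y_i)$ be independent, with $x_i\sim\mathrm N_p(0,\Sigma)$ and $\Sigma$ nonsingular. Let $y_i$ follow the logistic model with a coefficient $\beta^\circ$ satisfying $\|\beta^\circ\|_\Sigma\le a$. Let $b=0$, and let $B$ be any nonrandom positive definite matrix. If $n\ge C(a)p$, then with probability at least $1-1/n$, (1.1) holds with $M=C(a)\sqrt{\log n}$. On that event, for fixed $a$, an exact draw takes $n^{o(1)}(\log D)^9$ passes on average.*

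*Proof.* We first confine the posterior to a ball. Put $\varepsilon_0=F(-2a)/8$. If $\|\beta\|_\Sigma=1$, then

$$\Pr(2\kappa_ix_i^\top\beta\le-1)\ge F(-2a)\Pr\big(|x_i^\top\beta|\ge1,\ |x_i^\top\beta^\circ|\le2a\big)\ge2\varepsilon_0.$$

Apply the Vapnik-Chervonenkis inequality to the vectors $2\kappa_ix_i$ (Devroye, Györfi and Lugosi, 1996, Chapters 12 and 13). The empirical frequencies of all half-spaces are within $\varepsilon_0$ of their probabilities, except with probability $8\{en/(p+1)\}^{p+1}e^{-n\varepsilon_0^2/32}$. Also $\|X\Sigma^{-1/2}\|\le3\sqrt n$, except with probability $e^{-n/2}$ (Davidson and Szarek, 2001). Both probabilities are exponentially small in $n$ once $C(a)$ is large.

Outside these exceptional events, $\ell(\beta)\le e^{-\varepsilon_0n\|\beta\|_\Sigma}$ for all $\beta$, and $\ell(\beta)\ge e^{-4n}$ when $\|\beta\|_\Sigma\le1$. The prior density decreases along rays, so the prior mass of the ball of radius $j+1$ is at most $(j+1)^p$ times that of the unit ball. Hence

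$$\pi(\|\beta\|_\Sigma>r)\le\sum_{j\ge r}\big(e^4(j+1)e^{-\varepsilon_0j}\big)^n\le0.01$$

for an integer $r$ depending only on $a$.

Let $\pi^r$ be the posterior conditioned on $\|\beta\|_\Sigma\le r$. Define $\pi^r_{-i}$ in the same way with observation $i$ omitted, and put $P_i=\pi^r_{-i}(|x_i^\top\beta|>M)$. Since $x_i$ is independent of $\pi^r_{-i}$, we have $\mathrm EP_i\le e^{-M^2/(2r^2)}$.

The $i$th likelihood factor is at most 1, and its integral under $\pi^r_{-i}$ is at least $(1-P_i)F(-M)$. If $P_i\le\frac12$, it follows that

$$\pi^r(|x_i^\top\beta|>M)\le4e^MP_i.$$

This inequality is trivial if $P_i>\frac12$. Taking $M=3r\sqrt{\log n}$, we obtain, for $n$ large in terms of $a$,

$$\mathrm E\,\pi^r(\|X\beta\|_\infty>M)\le4n\,e^{M-M^2/(2r^2)}\le n^{-2}.$$

By Markov's inequality, $\pi^r(\|X\beta\|_\infty>M)\le0.04$ except with probability $25n^{-2}$. Adding the posterior mass outside the ball gives (1.1). □
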